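# Ideal Words from Rankings Alone: Systematicity Forces Linear Structure in Vision-Language Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

In vision-language models, embeddings of composite captions are often close to sums of "ideal words," one for each factor. Existing explanations assume independence in the data, a linear group action on the embedding space, or a particular training algorithm. We derive the decomposition from ranking behavior. Call an embedding *systematic* if, whenever some image vector ranks the captions in a given order, another ranks them in the order obtained by exchanging two words of the same factor. We classify the systematic embeddings of every finite product: they are exactly those on which relabelings act by affine maps. For factors of sizes $n_i$, it follows that a systematic embedding of dimension below $D=\min_{i\ne j}(n_i-1)(n_j-1)$ is *exactly* a sum of ideal words, and this threshold is sharp. It also follows that a systematic model needs $(1-o(1))nm$ dimensions to bind $n$ colors to $m$ shapes. Finally, we prove stable versions that allow inexact rankings, exponentially biased image distributions, or finitely many images.

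## 1. Introduction

Someone who understands "a red car" and "a blue bike" also understands "a blue car." Fodor and Pylyshyn [5] called this property *systematicity*, and argued that it is explained by representations built from context-independent constituents. Neural encoders are not designed to have such constituents. Nevertheless, Trager et al. [22] found that the caption embeddings of CLIP [19] approximately satisfy

$$u_{(z_1,\dots,z_k)}=u_0+u_{z_1}+\dots+u_{z_k}. \tag{1}$$

They called such embeddings *decomposable*, and the summands *ideal words*.

Why should (1) hold? In [22] it is derived from any one of three hypotheses: the factors are conditionally independent given the image; each factor is ranked independently of the others; or relabelings of the words act linearly, on a separate subspace for each factor. Each hypothesis already says, in some form, that the factors do not interact.

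In this paper we assume only that the words of a factor are interchangeable in what the model can express. If some image makes the model rank the captions in a certain order, then some image should produce that order with "red" and "blue" exchanged. No relation between the two images, or between their scores, is required. This hypothesis permits arbitrary interactions: a lookup table with one dimension per caption satisfies it. We show that it forces (1) as soon as the dimension is too small to hold a full table of pairwise interactions. Our contributions are as follows.

- We classify systematic embeddings, for any number of factors of any sizes and in any dimension. The classification gives the exact dimension below which systematicity implies decomposability, and the asymptotically exact dimension needed for systematic binding (Section 3).
- We prove stability. For a fixed number of large factors and scores of bounded kurtosis, approximate systematicity implies approximate decomposability in any dimension $d\le(1-c)D$, with the optimal leading constant. For $d\ll D$, up to logarithms, no moment assumption is needed and about $d$ images suffice (Section 4).
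- We give examples showing that the main hypotheses cannot be removed (Section 5).

All proofs are in the Appendix.

## 2. Related Work

Whether systematicity requires constituent structure has been debated since [5]; see [27] for a skeptical view and [18] for a categorical account. Tensor product representations [20] show that sums of role–filler vectors are *sufficient*, and they have been proposed as a description of trained networks [14]. We prove a necessity statement. Modeling compositionality by a group of relabelings is an idea of [9, 7]. The closest earlier result is [22, Proposition 6], which assumes that the group acts linearly on the embedding space, that the embedding is equivariant, and that the action is disentangled. Here an affine action and its equivariance are conclusions, and so is disentanglement when $d<D$.

Additive structure has also been derived from probabilistic models of the data [1, 6, 10]. The general correspondence between conditional independence and vanishing interaction components is given in [23]. Uselis et al. [25] derive additivity and orthogonality from compositional generalization. Their theorem concerns binary factors and readouts trained by gradient descent, whose posteriors must coincide across training sets. Our hypothesis involves no learning rule and no numerical scores, and it is most informative for factors with many values. Limits on attribute binding are studied in [11, 13]. Lo [13] notes that binding alone is possible in a dimension independent of the vocabulary. We show that systematic binding is not.

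The rankings of a point configuration by linear functionals form its *sweep oriented matroid* [17]. Combinatorial symmetries of polytopes and oriented matroids are in general not geometric [3, 16], so Theorem 5 is a rigidity result. Its key lemma is an elementary analogue of dimension formulas for involutions of spheres [4]. Section 4 uses the familiar principle that averaging over a large irreducible representation produces a small operator norm, as in [8].

## 3. Systematic Embeddings

Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_k$ be a set of captions, with $k\geq 2$ and $n_i=|\mathcal Z_i|\ge2$. Let $z\mapsto u_z\in\mathbb R^d$ be any embedding. An image vector $v$ gives the caption $z$ the score $u_z^\top v$. The *score space* is

$$U=\{z\mapsto u_z^\top v+c:\ v\in\mathbb R^d,\ c\in\mathbb R\}\subset\mathbb R^{\mathcal Z}.$$

Its dimension is one more than the affine dimension of the embedding.

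We write $f\sim f'$ if $f$ and $f'$ induce the same *ranking*, meaning that $f(z)-f(z')$ and $f'(z)-f'(z')$ have the same sign in $\{-,0,+\}$ for all $z,z'$. Permutations act on functions by $(gf)(z)=f(g^{-1}z)$. The group $G=\mathfrak S_{n_1}\times\dots\times\mathfrak S_{n_k}$ relabels the words of each factor.

**Definition 1 (Systematic embeddings).** A permutation $g$ of a finite set is an *ordinal symmetry* of a set $U$ of functions on it if, for every $f\in U$, some $f'\in U$ satisfies $f'\sim gf$. An embedding of $\mathcal Z$ is *systematic* if every $g\in G$ is an ordinal symmetry of its score space.

Ordinal symmetries form a group, so it is enough to check exchanges of two words. It is also enough to check generic vectors $v$, because the maximal cells of a hyperplane arrangement determine all of its sign vectors [2, §4.2].

**Example 2.** Embed three captions at the points $0,1,3$ of a line. Exchanging the two ends is an ordinal symmetry, since it turns the ranking of $v$ into that of $-v$. No affine map realizes this exchange. Thus ordinal symmetry is in general weaker than affine symmetry.

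The next lemma is our main tool. If $U$ were invariant under $\sigma$, it would contain $f-\sigma f$ for each $f\in U$. Ordinal symmetry is enough to recover the ranking of this difference.

**Lemma 3 (Rankings of differences).** *Let $U$ be a linear space of functions on a finite set, and let the involution $\sigma$ be an ordinal symmetry of $U$. For every $f\in U$ there is $h\in U$ with $h\sim f-\sigma f$.*

A second involution turns this ordinal information into linear information.

**Lemma 4.** *If $\sigma,\tau$ are commuting involutions and both are ordinal symmetries of a linear space $U$, then $(1-\sigma)U$ is invariant under $\tau$.*

We recall the interaction decomposition [22, 23]. For $S\subset[k]$, let $E_S$ be the space of functions that depend only on $z_S=(z_i)_{i\in S}$ and have mean zero in each of these variables. Then

$$\mathbb R^{\mathcal Z}=\bigoplus_{S\subset[k]}E_S,\qquad \dim E_S=\prod_{i\in S}(n_i-1).$$

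The sum is orthogonal, and the $E_S$ are pairwise non-isomorphic irreducible representations of $G$. Hence every $G$-invariant subspace is a sum of some of them. An embedding is decomposable exactly when $U\subset\bigoplus_{|S|\le1}E_S$.

**Theorem 5 (Classification).** *For any embedding of $\mathcal Z$, the following are equivalent.*

1. *The embedding is systematic.*
2. *For every $g\in G$ there is an affine map $A_g$ with $u_{gz}=A_gu_z$ for all $z$.*
3. *The score space is a sum of interaction spaces $E_S$.*

A systematic model therefore represents each interaction either completely or not at all. Put

$$D=\min_{i\ne j}(n_i-1)(n_j-1).$$

Call factor $i$ *readable* if, for some $a\in\mathcal Z_i$, some image vector ranks all captions with $z_i=a$ above all others.

**Corollary 6 (Systematicity implies decomposability).** *Consider a systematic embedding in $\mathbb R^d$.*

1. *If $d<D$, it is decomposable. There is a systematic embedding in $\mathbb R^D$ that is not decomposable.*
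2. *If $k=2$ and both factors are readable, then either it is decomposable of affine dimension $n_1+n_2-2$, or its $n_1n_2$ vectors are affinely independent.*

Between a sum of ideal words and a lookup table, the second part leaves no intermediate case.

In sentences such as "John loves Mary," several slots share one vocabulary, and a relabeling acts on all of them at once. Consider a template with $k$ slots, each filled from one of several disjoint vocabularies, with no word used twice. We call an embedding of these captions systematic if every permutation of every vocabulary is an ordinal symmetry of its score space.

**Corollary 7 (Roles and binding).**

1. *Suppose every vocabulary has at least $n\ge k+2$ words. A systematic embedding with $d<\lfloor(n-k)/2\rfloor^2$ is a sum of role–filler vectors, $u_z=u_0+\sum_iu_{i,z_i}$.*
2. *Consider the template "a [color] [shape] and a [color] [shape]," with $n\ge3$ colors and $m\ge3$ shapes. A systematic embedding with $d<(n-2)(m-2)$ satisfies*

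$$u_{\text{red cube, blue ball}}+u_{\text{blue ball, red cube}}=u_{\text{red ball, blue cube}}+u_{\text{blue cube, red ball}},$$

*and likewise for all other colors and shapes. So no image ranks both captions on the left above both captions on the right.*

The second bound is asymptotically exact. The tensor product code $u=e_{c_1}\otimes e_{s_1}+e_{c_2}\otimes e_{s_2}$ of [20] is systematic and has dimension $nm$. For $v=u_z$, it ranks the two correct descriptions above all other captions.

## 4. Systematicity in Vision-Language Models

Definition 1 lets the image vector range over all of $\mathbb R^d$, whereas the image embeddings of a trained model may occupy a narrow cone. Requiring systematicity within such a cone leads to the same conclusions.

**Proposition 8.** *Let $\Omega\subset\mathbb R^d$ be nonempty, open and convex. Suppose the set of rankings induced by vectors in $\Omega$ is $G$-invariant. Then $\Omega$ contains a vector orthogonal to all differences $u_z-u_{z'}$, and the embedding is systematic.*

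We now drop convexity and exactness. Let $y$ be a random image, with any distribution for which the scores are nonconstant. Norms and inner products on $\mathbb R^{\mathcal Z}$ refer to the uniform probability measure. Let $f_y$ be the function $z\mapsto u_z^\top v_y$, standardized to have mean $0$ and norm $1$. Let $Q$ be the orthogonal projection onto $\bigoplus_{|S|\ge2}E_S$. We measure the failure of (1) by

$$\rho=\mathbb E\|Qf_y\|^2 .$$

This is the average fraction of score variance that is lost when the $u_z$ are replaced by their ideal word approximations [22, Proposition 4], with uniform weights.

To measure the failure of systematicity, let $R$ be any random total order on $\mathcal Z$, jointly distributed with $y$. It may be the model's own ranking with ties broken at random, or a ground-truth ranking. Write $\mathrm{Mon}(R)$ for the convex cone of functions that are nondecreasing along $R$. Define the *stress* $\delta$ and the *bias* $H$ by

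$$\delta^2=\mathbb E\,\mathrm{dist}\big(f_y,\mathrm{Mon}(R)\big)^2,\qquad H=\mathrm{KL}\big(\mathrm{law}(R)\,\|\,\mathrm{law}(gR)\big),$$

where $g$ is uniform on $G$ and independent of $R$.

Stress is the usual measure of ordinal fit [12], and it vanishes for the model's own ranking. The bias vanishes when all relabelings of a ranking are equally frequent. It equals $t$ when $R$ is uniform on a fraction $e^{-t}$ of the relabelings of one order. We do not assume that $R$ can be represented by an additive score.

**Theorem 9 (Stability).** *Let $\alpha=d/D<1$, $\nu=\sum_i1/n_i$ and $\kappa=\mathbb E\|f_y\|_4^4$. For an absolute constant $C$,*

$$\sqrt\rho\ \le\ \frac{\delta}{\sqrt{1-\alpha}}+\frac{C\kappa^{1/4}}{1-\alpha}\,\big(\nu(1+H)\big)^{1/6}.$$

For example, take two factors of size $n$, bounded kurtosis $\kappa$, and $d\le0.99\,n^2$. If the model's own rankings have bias $o(n)$, then $\rho\to0$. This allows all but a fraction $e^{-o(n)}$ of the relabelings of each ranking never to occur.

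Theorem 9 concerns a population of images. The next result applies to a model fitted to finitely many rankings, and it needs no moment assumption.

**Theorem 10 (Finitely many images).** *Let $R_1,\dots,R_N$ be independent random total orders with $G$-invariant laws. Let $\Lambda=1+\log_2|\mathcal Z|$ and $0<\beta<1$. With probability at least $1-\beta$, every embedding in every dimension $d$, and all image vectors $v_1,\dots,v_N$ with nonconstant scores, satisfy*

$$\sqrt\rho\ \le\ \delta+2\Lambda^2\sqrt{\frac dD+\frac{d\,\ln(|\mathcal Z|/\beta)}N}.$$

*Here $\rho$ and $\delta^2$ are averages over the $N$ pairs $(v_t,R_t)$.*

The embedding may be chosen after seeing the orders, so the bound holds for every architecture, loss and optimizer.

## 5. Examples

**The dimensions of CLIP.** The MIT-States grid used in [22] has $115$ attributes and $245$ objects, so $D=27{,}816$, while $d=768$. A systematic embedding of this grid with readable factors has affine dimension $358$ or $28{,}174$, and only the first fits. Corollary 6 also applies locally, however large the vocabulary is: since $28^2>768$, systematicity on a $29\times29$ block forces (1) on that block. Conversely, if the embedding of an idiom such as "green house" violates one parallelogram identity, then systematicity fails on every such block containing the four captions.

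**Top predictions are not enough.** Assign distinct reals $t_z$ to the captions, and let $u_z=(t_z,t_z^2,\dots,t_z^{2r})$. Any ordered list $z^1,\dots,z^r$ heads the ranking of a polynomial $-\prod_j(t-t_{z^j})^2+\varepsilon q(t)$, where $\deg q<r$ and $\varepsilon$ is small. So the set of top-$r$ lists without ties is invariant under all relabelings. The embedding is not decomposable, because four distinct points of a parabola never form a parallelogram.

**Sharpness of Theorem 9.** Take two factors of even size $n\to\infty$. Let $h=a\otimes b$, where $a,b$ are balanced sign vectors, and let $R_0$ be an order with $h\in\mathrm{Mon}(R_0)$. In each example, images are indexed by $g\in G$ and $R=gR_0$.

- *The factor $1/\sqrt{1-\alpha}$ is optimal.* Let $T$ consist of $\theta n$ full rows, and let $U$ be spanned by the constants and the functions supported on $T$, so that $\alpha\to\theta$. For uniform $g$, put $f_g=\mathbf 1_T\cdot gh/\sqrt\theta$. Then $H=0$, $\kappa=1/\theta$, $\delta^2\le1-\theta$ and $\rho\ge1-1/n$.
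- *A bias of order $n$ is too much.* Let $g$ be uniform among the relabelings that fix $a$, and put $f_g=gh$. Then $d\le n$, $\delta=0$, $\kappa=1$ and $H\le n\ln2$, but $\rho=1$.
- *The moment assumption is needed for constant $\alpha$.* Replace $R_0$ by the ranking of an injective additive function $h'$. Let $U$ be spanned by the additive functions and the functions supported on $T$. For uniform $g$, use the score $gh'$, adding a very large bonus to the top caption when it lies in $T$. Then $\delta=H=0$, but $\rho\ge\theta-o(1)$.

**Sharpness of Theorem 10.** If $d\ge N$, any $N$ score functions can serve as the coordinates of an embedding. If $d\ge D$, all functions in some $E_{\{i,j\}}$ can be scores. In both cases $\delta=0$ and $\rho=1$ are possible. The requirement $d\ll\min(D,N)$ is therefore optimal up to logarithmic factors.

## 6. Conclusion

For models that score by inner products, systematic rankings force an affine action of the relabeling group. Below an explicit dimension they force a decomposition into ideal words. A model can thus have any two of low dimension, systematicity and interacting factors, but not all three.

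We have not shown that training produces systematic models, and exact systematicity is an idealization. The error terms in Section 4 are asymptotic and are not informative for grids of the size used in current benchmarks. Improving them, and measuring stress and bias in trained models, are natural next steps.

## References

1. S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. *TACL*, 2016.
2. A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. Ziegler. *Oriented Matroids*, 2nd ed. Cambridge, 1999.
3. J. Bokowski, G. Ewald, P. Kleinschmidt. On combinatorial and affine automorphisms of polytopes. *Israel J. Math.*, 1984.
4. A. Borel. *Seminar on Transformation Groups*. Princeton, 1960.
5. J. Fodor, Z. Pylyshyn. Connectionism and cognitive architecture: a critical analysis. *Cognition*, 1988.
6. A. Gittens, D. Achlioptas, M. Mahoney. Skip-gram − Zipf + uniform = vector additivity. *ACL*, 2017.
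7. J. Gordon, D. Lopez-Paz, M. Baroni, D. Bouchacourt. Permutation equivariant models for compositional generalization in language. *ICLR*, 2020.
8. W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.
9. I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230.
10. Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam, V. Veitch. On the origins of linear representations in large language models. *ICML*, 2024.
11. R. Kang, Y. Song, G. Gkioxari, P. Perona. Is CLIP ideal? No. Can we fix it? Yes! *ICCV*, 2025.
12. J. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*, 1964.
13. K. I. Lo. The limits of binding in dual encoders. arXiv:2608.15971.
14. R. T. McCoy, P. Soulos, T. Linzen, P. Smolensky. The emergent symbolic structure of artificial neural networks. arXiv:2608.29530.
15. C. McDiarmid. Concentration for independent permutations. *Combin. Probab. Comput.*, 2002.
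16. H. Miyata. On symmetry groups of oriented matroids. arXiv:1301.6451.
17. A. Padrol, E. Philippe. Sweeps, polytopes, oriented matroids, and allowable graphs of permutations. arXiv:2102.06134.
18. S. Phillips, W. Wilson. Categorial compositionality: a category theory explanation for the systematicity of human cognition. *PLoS Comput. Biol.*, 2010.
19. A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
20. P. Smolensky. Tensor product variable binding and the representation of symbolic structures in connectionist systems. *Artificial Intelligence*, 1990.
21. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
22. M. Trager, P. Perera, L. Zancato, A. Achille, P. Bhatia, S. Soatto. Linear spaces of meanings: compositional structures in vision-language models. *ICCV*, 2023.
23. M. Trager, A. Achille, P. Perera, L. Zancato, S. Soatto. Compositional structures in neural embeddings and interaction decompositions. arXiv:2407.08934.
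24. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
25. A. Uselis, A. Dittadi, S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. *ICML*, 2026.
26. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
27. M. Werning. Right and wrong reasons for compositionality. In *The Compositionality of Meaning and Content*, 2005.

# Supplementary Material

## A. Proofs

### Proof of Lemma 3

A *comparison* is a functional $\ell(f)=f(z)-f(z')$. Its *mirror* $\ell^*(f)=\ell(-\sigma f)=f(\sigma z')-f(\sigma z)$ is also a comparison, and $\ell^{**}=\ell$. Put $\pi=1-\sigma$ and $Y=\pi U$. Then

$$\ell(\pi f)=\ell(f)+\ell^*(f),\qquad\text{and}\qquad \ell=\ell^*\ \text{ on }Y.$$

By hypothesis, for every $h\in U$ we can choose $h^\dagger\in U$ with $h^\dagger\sim-\sigma h$. That is, $\operatorname{sign}\ell(h^\dagger)=\operatorname{sign}\ell^*(h)$ for all $\ell$. Call $h$ *balanced* if $\operatorname{sign}\ell(h)=\operatorname{sign}\ell^*(h)$ for all $\ell$. A balanced $h$ satisfies $h\sim\pi h$.

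Let $L_0$ be the set of comparisons $f(z)-f(\sigma z)$. Each is its own mirror, and their only common zero in $Y$ is $0$. For a mirror-closed set of comparisons $L\supset L_0$ and for $x\in Y$, define

$$K_U(L,x)=\{h\in U:\ \operatorname{sign}\ell(h)=\operatorname{sign}\ell(x)\text{ for all }\ell\in L\}.$$

Define $K_Y(L,x)$ in the same way with $Y$ in place of $U$. The set $K_U(L,x)$ is convex, is preserved by $h\mapsto h^\dagger$, and is mapped by $\pi$ into $K_Y(L,x)$.

The sets $K_Y(L,x)$ are the relatively open cells of a hyperplane arrangement in $Y$. Since $L\supset L_0$, the closure of each cell is a pointed polyhedral cone. Its extreme rays, with the origin removed, are again cells.

*Step 1: a nonempty $K_U(L,x)$ contains a balanced function.* Take $h$ in this set and $\ell\notin L$. If $\ell(h)$ and $\ell^*(h)$ have different signs, then $\ell-\ell^*$ has opposite nonzero signs at $h$ and $h^\dagger$, so it vanishes somewhere on the segment between them. In either case we find $h'\in K_U(L,x)$ at which $\ell$ and $\ell^*$ have the same sign. Then

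$$h'\in K_U(L\cup\{\ell,\ell^*\},\pi h')\subset K_U(L,x).$$

Repeating this until all comparisons are included gives a balanced function.

*Step 2: $K_U(L,x)\neq\emptyset$ for all $L$ and all $x\in Y$.* We use induction on $L$. For $L=L_0$ and $x=\pi f$, the set contains $f$. Suppose the claim holds for $L$ and all points of $Y$. Fix $x\in Y$ and $\ell\notin L$, and abbreviate $K_U=K_U(L,x)$ and $K_Y=K_Y(L,x)$. We need a point of $K_U$ at which both $\ell$ and $\ell^*$ have the sign of $\ell(x)$. We first prove:

$(\ast)$ If $\ell$ has a nonzero sign $s$ somewhere on $K_Y$, then $\ell$ and $\ell^*$ both have sign $s$ at some point of $K_U$.

Indeed, $\ell$ has sign $s$ at a generator $r$ of some extreme ray of $\overline{K_Y}$. By the induction hypothesis and Step 1, there is a balanced $h_1\in K_U(L,r)$. Its image $\pi h_1$ lies in $K_Y(L,r)=\mathbb R_{>0}\,r$, so $h_1\sim r$. Take any $h_0\in K_U$. Each comparison in $L$ either vanishes at $r$ or has the same sign at $r$ as at $x$. Hence $h_1+\varepsilon h_0\in K_U$ for all $\varepsilon>0$. For small $\varepsilon$, both $\ell$ and $\ell^*$ have sign $s$ at this point. This proves $(\ast)$.

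There are now three cases.

- If $\ell(x)\ne0$, apply $(\ast)$.
- If $\ell$ vanishes on all of $K_Y$, take a balanced $h\in K_U$. Since $h\sim\pi h\in K_Y$, we have $\ell(h)=\ell^*(h)=0$.
- Otherwise $\ell(x)=0$ and $\ell$ takes both signs on the relatively open set $K_Y$. By $(\ast)$, the convex set $P=\{(\ell(h),\ell^*(h)):h\in K_U\}$ meets the open quadrants $(+,+)$ and $(-,-)$. So it contains a point $(t,-t)$. If $t\ne0$, applying $\dagger$ shows that $P$ meets all four open quadrants. In either case $P$ contains the origin, as required.

This completes the induction. Taking $L$ to be the set of all comparisons and $x=\pi f$ proves the lemma. ∎

### Proof of Lemma 4

Let $Y=(1-\sigma)U$. We first check that $\tau$ is an ordinal symmetry of $Y$. Given $x\in Y$, Lemma 3 provides $h\in U$ with $h\sim x$. By hypothesis there is $h'\in U$ with $h'\sim\tau h\sim\tau x$. Since $\sigma\tau x=-\tau x$, the function $h'$ is balanced for $\sigma$. Thus $(1-\sigma)h'\in Y$ has the ranking of $\tau x$.

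Now let $Y'=(1-\tau)Y$ and $w\in Y'$. By Lemma 3 applied to $Y$ and $\tau$, some $x\in Y$ satisfies $x\sim w$. We have $\sigma w=\tau w=-w$, so $\sigma\tau w=w$. Functions with the same ranking have the same ties, so $\sigma\tau x=x$. Hence $\tau x=\sigma x=-x$, and $x=\frac12(1-\tau)x\in Y'$.

So the subspace $Y\cap Y'$ meets every cell of the arrangement of all comparisons in $Y'$. Since $Y'$ contains no nonzero constant function, the closed cells are pointed cones, and the one-dimensional cells span $Y'$. Therefore $Y'\subset Y$. For every $x\in Y$ we conclude that $\tau x=x-(1-\tau)x\in Y$. ∎

### Proof of Theorem 5

Condition 2 says that each coordinate of $z\mapsto u_{gz}$ belongs to $U$, which means that $U$ is $G$-invariant. This is equivalent to condition 3, and it implies condition 1. We now assume condition 1 and prove condition 3.

Write $e_a$ for the indicator of a value $a$, and $F_J=\bigoplus_{I\subset J}E_I$ for the space of functions of $z_J$. For distinct $a,b\in\mathcal Z_i$, let

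$$X_i^{ab}=\{f(a,\cdot)-f(b,\cdot):f\in U\},$$

a space of functions of the other factors. If $\sigma$ exchanges $a$ and $b$, then $(1-\sigma)U=(e_a-e_b)\otimes X_i^{ab}$. Transpositions in the other factors commute with $\sigma$, so Lemmas 3 and 4 give two facts.

**(A)** For each $x\in X_i^{ab}$, the ranking of $(e_a-e_b)\otimes x$ occurs in $U$.

**(B)** $X_i^{ab}$ is invariant under relabelings of the other factors, so it is a sum of their interaction spaces.

A *box* $B$ over $S\subset[k]$ is a choice of distinct values $a_i,b_i\in\mathcal Z_i$ for each $i\in S$. Put

$$\chi_B(z)=\prod_{i\in S}(e_{a_i}-e_{b_i})(z_i),\qquad \mathbf 1_B=|\chi_B|.$$

The functions $\chi_B$ span $E_S$, and $G$ permutes the boxes over $S$ transitively. Call a nonempty $S$ *active* if the ranking of $\chi_B$ occurs in $U$ for some box over $S$. By systematicity it then occurs for every box over $S$. By (A), $S$ is active whenever $E_{S\setminus i}\subset X_i^{ab}$ for some $i\in S$ and $a\ne b$.

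Suppose $S\ne\emptyset$ and $U$ is not orthogonal to $E_S$. Then $\langle f,\chi_B\rangle\ne0$ for some $f\in U$ and some box $B$ over $S$. For $i\in S$, the space $X_i^{a_ib_i}$ is therefore not orthogonal to $E_{S\setminus i}$, and by (B) it contains $E_{S\setminus i}$. So $S$ is active. As $U$ contains the constants, it remains to prove the following claim.

*Claim: if $S$ is active, then $E_S\subset U$.*

We use induction on $|S|$. Let $S'=\{i\in S:n_i\ge3\}$. If $S'=\emptyset$, each $\chi_B$ takes only two values. A function with the same ranking is then a positive multiple of $\chi_B$ plus a constant, so $\chi_B\in U$ and we are done.

Otherwise each $\chi_B$ takes the three values $0,\pm1$. After subtracting a constant and rescaling, we obtain for every box $B$ over $S$ a function

$$f_B=\chi_B+c_B\mathbf 1_B\in U,\qquad |c_B|<1.$$

If every $c_B$ is zero, we are done. So fix a box $B$ with $c_B\ne0$.

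Let $i\in S'$, choose $t\in\mathcal Z_i\setminus\{a_i,b_i\}$, and let $B'$ be $B$ with factor $i$ removed. Then $X_i^{a_it}$ contains

$$f_B(a_i,\cdot)-f_B(t,\cdot)=\chi_{B'}+c_B\mathbf 1_{B'}.$$

If $S=\{i\}$, this is the nonzero constant $1+c_B$. Otherwise, adding its image under the exchange of $a_j$ and $b_j$, for some $j\in S\setminus i$, gives $2c_B\mathbf 1_{B'}$. In both cases $X_i^{a_it}$ contains $\mathbf 1_{B'}$ and, by (B), all of its relabelings. The indicators of pairs span $\mathbb R^n$ when $n\ge3$, and are constant when $n=2$. Hence

$$F_{S'\setminus i}\subset X_i^{a_it}\qquad\text{for every }i\in S'. \tag{2}$$

It follows that every nonempty $J\subset S'$ is active. By induction, $E_J\subset U$ for all $J\subset S'$ with $J\ne S$.

If $S'\ne S$, this gives $F_{S'}\subset U$. For every box $\tilde B$ over $S$ we have $\mathbf 1_{\tilde B}\in F_{S'}$, so $\chi_{\tilde B}=f_{\tilde B}-c_{\tilde B}\mathbf 1_{\tilde B}\in U$. Thus $E_S\subset U$.

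If $S'=S$, fix $i\in S$ and a value $w$ of $z_{S\setminus i}$. Then $\mathbf 1\otimes e_w\in F_{S\setminus i}\subset U$. By (2), (A) and systematicity, the ranking of $(e_a-e_b)\otimes e_w$ occurs in $U$ for all distinct $a,b\in\mathcal Z_i$. This function takes three values, so $(e_a-\lambda_{ab}e_b)\otimes e_w\in U$ for some $\lambda_{ab}>0$. For each $b$, the space $U$ therefore contains

$$\mathbf 1\otimes e_w-\sum_{a\ne b}(e_a-\lambda_{ab}e_b)\otimes e_w=\Big(1+\sum_{a\ne b}\lambda_{ab}\Big)\,e_b\otimes e_w .$$

As $b$ and $w$ vary, these functions span $F_S\supset E_S$. This proves the claim and the theorem. ∎

### Proof of Corollary 6

(1) If the embedding is not decomposable, Theorem 5 gives $E_\emptyset\oplus E_S\subset U$ for some $|S|\ge2$. Hence $d\ge\dim E_S\ge D$. For sharpness, take $i,j$ attaining $D$, and use a basis of $E_{\{i,j\}}$ as the coordinates of the embedding.

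(2) If factor $i$ is readable, some $f\in U$ has a larger mean on $\{z_i=a\}$ than on $\mathcal Z$. So $U$ is not orthogonal to $E_{\{i\}}$, and therefore contains it. Thus $U$ is either $E_\emptyset\oplus E_{\{1\}}\oplus E_{\{2\}}$ or all of $\mathbb R^{\mathcal Z}$. ∎

### Proof of Corollary 7

We use two observations. First, an ordinal symmetry that preserves a subset of captions is an ordinal symmetry of the scores restricted to that subset. Second, if each vocabulary has more available words than slots, then any two fillings are connected by *moves* that replace one word by an unused word.

(1) Fix slots $i\ne j$ and the words in the other slots. Choose four distinct unused words, $a,a'$ for slot $i$ and $b,b'$ for slot $j$. Extend these two pairs to disjoint sets of $\lfloor(n-k)/2\rfloor+1$ unused words from the appropriate vocabularies. The embedding is systematic on the resulting grid, so it is decomposable there by Corollary 6.

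It follows that $u_{(a,w)}-u_{(a',w)}$ is unchanged by moves on the filling $w$ of the slots other than $i$, as long as $a,a'$ are avoided. Since $n-2>k-1$, this difference is a vector $t_i(a,a')$ independent of $w$. Since $n-3\ge k-1$, some $w$ avoids any three given words, so $t_i(a,a')+t_i(a',a'')=t_i(a,a'')$. Hence $t_i(a,a')=u_{i,a}-u_{i,a'}$ for suitable vectors $u_{i,a}$. Then $u_z-\sum_iu_{i,z_i}$ is unchanged by every move, so it is constant.

(2) Write $u(c,s)$ for the embedding, where $c$ is the ordered pair of colors and $s$ is the ordered pair of shapes. Fixing the words in one color slot and one shape slot leaves a systematic $(n-1)\times(m-1)$ grid. By Corollary 6,

$$u(c,s)-u(c',s)-u(c,s')+u(c',s')=0$$

whenever $c,c'$ differ by one move and $s,s'$ differ by one move. Summing along paths of moves extends this identity to all $c,c',s,s'$. Take $c'$ and $s'$ to be the reversals of $c$ and $s$. ∎

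### Proof of Proposition 8

Let $\mathcal F$ be a nonempty convex set of functions for which all elements of $\mathfrak S_{n_i}$ are ordinal symmetries. Fix a line $\mathcal Z_i\times\{w\}$. We claim that some $f\in\mathcal F$ is constant on this line.

If not, the centered restrictions of $\mathcal F$ to the line form a convex set avoiding $0$. So there is a nonzero vector $c$ with $\sum_ac_a=0$ and $\sum_ac_af(a,w)\le0$ for all $f\in\mathcal F$. Enumerate $\mathcal Z_i$ so that $c$ is nondecreasing. By symmetry, some $f\in\mathcal F$ is nondecreasing along the same enumeration. Neither sequence is constant, so

$$\sum_ac_af(a,w)=\frac1{2n_i}\sum_{a,b}(c_a-c_b)\big(f(a,w)-f(b,w)\big)>0,$$

a contradiction.

The functions in $\mathcal F$ that are constant on the line again form a convex set for which $\mathfrak S_{n_i}$ consists of ordinal symmetries. Start from the score functions of $\Omega$ and treat all lines in direction $1$ in turn. We find that the score functions independent of $z_1$ form a nonempty convex set, whose rankings are still $G$-invariant. Repeating this for each factor gives $v_0\in\Omega$ with constant scores.

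For any $v\in\mathbb R^d$ and small $\varepsilon>0$, the vector $v_0+\varepsilon v$ lies in $\Omega$ and induces the same ranking as $v$. So $\Omega$ induces all the rankings of $U$. ∎

### Two auxiliary lemmas

From now on $W=QU$, so $\dim W\le d$. We write $P_W$ for the orthogonal projection onto $W$, and note that $P_W=P_WQ$. The letter $C$ denotes absolute constants.

**Lemma 11.** *Let $A$ be a positive semidefinite operator that commutes with $G$ and whose range lies in the range of $Q$. Then $\lambda_{\max}(A)\le\operatorname{tr}(A)/D$.*

*Proof.* The eigenspace of a nonzero eigenvalue is $G$-invariant and lies in the range of $Q$. It contains some $E_S$ with $|S|\ge2$, so its dimension is at least $D$. ∎

**Lemma 12.** *Let $|h|\le M$ pointwise, let $g$ be uniform on $G$, and put $F(g)=\|P_W\,gh\|$. Then*

$$\mathbb EF\le\sqrt{d/D}\,\|Qh\|,\qquad \mathbb E\exp\frac{(F-\mathbb EF)^2}{CM^2\nu}\le2 .$$

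*Proof.* The operator $A=\mathbb E\,[Qgh\otimes Qgh]$ satisfies the hypotheses of Lemma 11 and has trace $\|Qh\|^2$. Hence $\mathbb EF^2=\operatorname{tr}(P_WA)\le d\|Qh\|^2/D$.

For the second bound we use Talagrand's convex distance inequality for permutations [21], in McDiarmid's version for products of symmetric groups [15]. It states that for $\mathcal A\subset G$ and $t\geq 0$,

$$\Pr(\mathcal A)\,\Pr\big(d_T(g,\mathcal A)\ge t\big)\le e^{-t^2/16},\qquad d_T(g,\mathcal A)=\sup_{c\ge0,\ \sum c_{i,a}^2\le1}\ \min_{g'\in \mathcal A}\sum_{(i,a):\,g_i(a)\ne g'_i(a)}c_{i,a}.$$

Since $g^{-1}$ is also uniform, we may take $F(g)=\|P_W(h\circ g)\|$. Given $g$, choose $w\in W$ with $\|w\|\le1$ and $F(g)=\langle w,h\circ g\rangle$. Put $c_{i,a}=\langle|w|,\mathbf 1_{z_i=a}\rangle$. By Cauchy–Schwarz, $c_{i,a}^2\le\langle w^2,\mathbf 1_{z_i=a}\rangle/n_i$, so $\sum c_{i,a}^2\le\nu$. For every $g'$,

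$$F(g)-F(g')\le\langle w,\,h\circ g-h\circ g'\rangle\le2M\sum_{(i,a):\,g_i(a)\ne g'_i(a)}c_{i,a}.$$

Let $\mu$ be a median of $F$. Applying the inequality to $\mathcal A=\{F\le\mu\}$ and to $\mathcal A=\{F\le\mu-s\}$ gives

$$\Pr(|F-\mu|\ge s)\le4\exp\big(-s^2/(64M^2\nu)\big).$$

Integrating this tail gives $|\mu-\mathbb EF|\le CM\sqrt\nu$, and then the stated bound. ∎

### Proof of Theorem 9

Put $\varepsilon=(\nu(1+H))^{1/3}$. Since $\rho\le1\le\kappa$, we may assume $\varepsilon\le1$. For $M>0$ to be chosen later, define

$$\eta(R)=\sup\big\{\|P_Wh\|-\sqrt\alpha\,\|Qh\|:\ h\in\mathrm{Mon}(R),\ |h|\le M\big\}\ \ge0.$$

*Step 1: $\mathbb E\,\eta(R)^2\le CM^2\varepsilon^2$.* The group $G$ acts freely on total orders. Fix one representative in each orbit and write $R=\gamma R_0$, where $R_0$ is the representative and $\gamma\in G$. By the chain rule, $H=\mathbb E\,H(R_0)$, where $H(R_0)$ is the divergence of the conditional law of $\gamma$ from the uniform law.

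Condition on $R_0$. For any probability measure on the line, the monotone functions with values in $[0,1]$ have an $\varepsilon$-net in $L^2$ of size at most $e^{C/\varepsilon}$ [26, Theorem 2.7.5]. So the set $\{h\in\mathrm{Mon}(R_0):|h|\le M\}$ contains an $M\varepsilon$-net $\mathcal N$ with $\ln|\mathcal N|\le C/\varepsilon$. For all $g\in G$,

$$\eta(gR_0)\le2M\varepsilon+\xi(g),\qquad \xi(g)=\max_{h\in\mathcal N}\big(\|P_W\,gh\|-\sqrt\alpha\,\|Qh\|\big)_+ .$$

For uniform $g$, Lemma 12 gives $\mathbb E\exp(\xi(g)^2/(CM^2\nu))\le2|\mathcal N|$. The variational inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^\phi$ then yields

$$\mathbb E[\xi(\gamma)^2\mid R_0]\le CM^2\nu\,\big(H(R_0)+1/\varepsilon\big).$$

Average over $R_0$, and use $\nu H\le\varepsilon^3\le\varepsilon^2$ and $\nu/\varepsilon\le\varepsilon^2$.

*Step 2: comparison with a monotone function.* Project $f_y$ onto $\mathrm{Mon}(R)$ and clip the result to $[-M,M]$. This gives $h\in\mathrm{Mon}(R)$ with $|h|\le M$. Put $\Delta=\|f_y-h\|$. Clipping is $1$-Lipschitz and $(|t|-M)_+\le t^2/(4M)$, so

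$$(\mathbb E\Delta^2)^{1/2}\le\delta+\frac{\sqrt\kappa}{4M}.$$

Let $q=Qf_y$ and $p=Qh$. Since $q\in W$, we have $\langle q,p\rangle\le\|q\|\,\|P_Wh\|\le\|q\|\,(\sqrt\alpha\,\|p\|+\eta)$. Therefore

$$\Delta^2\ge\|q-p\|^2\ge\|q\|^2+\|p\|^2-2\sqrt\alpha\,\|q\|\|p\|-2\eta\|q\|\ge(1-\alpha)\|q\|^2-2\eta\|q\|.$$

Solving for $\|q\|$ gives $\|q\|\le\Delta/\sqrt{1-\alpha}+2\eta/(1-\alpha)$. By Minkowski's inequality and Step 1,

$$\sqrt\rho\le\frac\delta{\sqrt{1-\alpha}}+\frac1{1-\alpha}\Big(\frac{\sqrt\kappa}{4M}+CM\varepsilon\Big).$$

Choosing $M=\kappa^{1/4}\varepsilon^{-1/2}$ completes the proof. ∎

### Proof of Theorem 10

*Step 1: a bound over the monotone cone.* In Steps 1 and 2 we use the counting inner product on $\mathbb R^{\mathcal Z}$, which has the same orthogonal projections. The argument is a dyadic decomposition of Rademacher–Menshov type.

Given an order $R$, number the captions $1,\dots,|\mathcal Z|$ from the top. For each dyadic interval $I=(s2^l,(s+1)2^l]$ contained in this range, put $\varphi_I=\mathbf 1_I/\sqrt{\max I}$. Then $\|\varphi_I\|^2=1/(s+1)$. There are at most $\Lambda$ levels $l$, and each contributes a harmonic sum of at most $\Lambda$. So $\sum_I\|\varphi_I\|^2\le\Lambda^2$.

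Let $\Phi_+^2=\sum_I\|P_W\varphi_I\|^2$. The segment $[1,j]$ is a disjoint union of at most $\Lambda$ dyadic intervals, so $\|P_W\mathbf 1_{[1,j]}\|\le\sqrt{j\Lambda}\,\Phi_+$. A nonnegative nonincreasing sequence can be written as $x=\sum_j(x_j-x_{j+1})\mathbf 1_{[1,j]}$, with $x_{|\mathcal Z|+1}=0$. Summation by parts and Cauchy–Schwarz give

$$\|P_Wx\|\le\sqrt\Lambda\,\Phi_+\sum_jx_j\big(\sqrt j-\sqrt{j-1}\big)\le\Lambda\,\Phi_+\|x\|.$$

Define $\Phi_-$ in the same way, numbering from the bottom. Let $A(R)=\sum(Q\varphi)(Q\varphi)^\top$, where $\varphi$ runs over the vectors of both numberings. Then $\operatorname{tr}A(R)\le2\Lambda^2$ and $\Phi_+^2+\Phi_-^2=\operatorname{tr}(P_WA(R))$. Applying the bound above to the positive and negative parts of $h$ gives

$$\|P_Wh\|^2\le\Lambda^2\operatorname{tr}\big(P_WA(R)\big)\,\|h\|^2\qquad\text{for all }h\in\mathrm{Mon}(R). \tag{3}$$

This inequality is homogeneous, so it also holds for the normalized norm.

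*Step 2: an event that does not depend on the model.* The matrices $A_t=A(R_t)$ are independent and positive semidefinite, with norm at most $r=2\Lambda^2$. Each $\mathbb EA_t$ commutes with $G$, so Lemma 11 gives $\lambda_{\max}(\sum_t\mathbb EA_t)\le rN/D$. The matrix Chernoff bound [24] states that, for such matrices,

$$\Pr\Big[\lambda_{\max}\Big(\sum_tA_t\Big)>(e-1)\,\lambda_{\max}\Big(\sum_t\mathbb EA_t\Big)+rs\Big]\le|\mathcal Z|\,e^{-s}.$$

So with probability at least $1-\beta$,

$$\lambda_{\max}\Big(\frac1N\sum_tA_t\Big)\le4\Lambda^2\Big(\frac1D+\frac{\ln(|\mathcal Z|/\beta)}N\Big). \tag{4}$$

*Step 3: conclusion.* Assume (4) and take any model, with standardized scores $f_1,\dots,f_N$. Let $h_t$ be the projection of $f_t$ onto the cone $\mathrm{Mon}(R_t)$, so that $\|h_t\|\le1$. Since $Qf_t\in W$, we have $Qf_t=P_Wf_t$. Hence $\|Qf_t\|\le\|f_t-h_t\|+\|P_Wh_t\|$. By Minkowski's inequality and (3),

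$$\sqrt\rho\le\delta+\Lambda\sqrt{\operatorname{tr}\Big(P_W\cdot\frac1N\sum_tA_t\Big)}.$$

The trace is at most $d$ times the right side of (4), which proves the theorem. ∎
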